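# Two connectives define every monotone first-order tense in intuitionistic temporal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *tense* is a connective whose truth at a world is a monotone function of the truth values of its arguments along the orbit of that world. Classically, `next' and `until' define every tense with a first-order truth table. We prove an intuitionistic counterpart of this theorem of Kamp over the class of all expanding models. After two connectives are added to intuitionistic linear temporal logic, a property of orbits is definable if and only if it is monotone and classically first-order. The new connectives are intuitionistic implications whose antecedents apply `henceforth' or `until' to material conditionals. We also show that, even over persistent models, the usual language with implication, `next', `until' and `release' misses a ternary first-order tense, and that no finite set of $\omega$-regular tenses can take the place of the two connectives.

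## 1 Introduction

The choice of $\bigcirc$ (`next') and $\mathcal U$ (`until') as the primitives of linear temporal logic is justified by Kamp's theorem [8], in the future-only form of [7]: over $\mathbb N$, they define every connective with a first-order truth table. The intuitionistic temporal logic $\mathsf{ITL^e}$ of Boudou, Diéguez and Fernández-Duque [4] has lacked such a justification. Its models are posets with a monotone transition function, and every monotone truth table yields a legitimate connective on them. We call these connectives *tenses*. Classical definitions of one tense from another use negation, and need not survive in this setting.

Indeed, Balbiani, Boudou, Diéguez and Fernández-Duque [2] showed that $\mathcal U$ no longer defines its dual $\mathcal R$ (`release'). They added $\mathcal R$ to the language and asked whether the result is as expressive as monadic first-order logic [2, Question 3]. We study this question in Kamp's sense, where first-order formulas serve as truth tables and are read classically along orbits. Are further primitives missing and, if so, do finitely many suffice? We do not treat the other possible reading, in which the first-order formulas are themselves interpreted intuitionistically.

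The closest earlier results are the following.

- McCullough [11] studied functional completeness for the propositional intuitionistic connectives over Kripke models.
- The results of [2] were extended in [3], where neither of $\mathcal U,\mathcal R$ is shown to define the other, even over persistent models.
- Kuperberg [9] found a monotone first-order language of finite words with no negation-free first-order definition. Thus monotonicity does not allow one to remove the negations from a truth table.
- Kuperberg and Moreau [10] proved that negation-free first-order logic and negation-free $\mathsf{LTL}$ coincide on finite words.
- Ten Cate and Gastin [5] obtained Kamp theorems for semiring-weighted logics on finite words, in which classical Boolean tests are available.

We show that two further primitives suffice. They may be displayed as
$$\Box(\varphi\supset\psi)\to\chi\qquad\text{and}\qquad\big((\varphi\supset\psi)\,\mathcal U\,(\xi\not\supset\zeta)\big)\to\chi,$$
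where $\to$ is intuitionistic and $\supset$ is material. With them, every monotone first-order truth table is defined by a single formula that is correct on all expanding models (Theorem 1). This includes the tables that have no negation-free definition. By contrast, the language of [2] is incomplete over persistent models, and remains so when finitely many $\omega$-regular tenses are added (Theorem 2).

The proof of Theorem 1 is algebraic. It uses Arnold's congruence [1], ordered in the manner of Pin [13]. Cutting words at a well-chosen marker is familiar from the classical proofs of Wilke [15] and of Diekert and Gastin [6], and the use of synchronisation to control iteration goes back to Schützenberger [14]. The new difficulty is that an implication is refuted at an unknown higher world, so each step of the construction yields only an upper bound on the actual orbit. Sections 3–5 develop certificates that tolerate this loss of information. Section 6 proves the two theorems.

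## 2 Syntax and semantics

The language $\mathcal L$ is built from propositional variables and $\bot$ using $\wedge,\vee,\to,\bigcirc,\mathcal U$ and $\mathcal R$. We write $\top$ for $\bot\to\bot$, $\Diamond\varphi$ for $\top\,\mathcal U\,\varphi$, and $\Box\varphi$ for $\bot\,\mathcal R\,\varphi$.

### 2.1 Dynamic posets

An *expanding model*, or just *model*, is a tuple $(W,\preccurlyeq,S,V)$, where $(W,\preccurlyeq)$ is a non-empty poset, $S\colon W\to W$ is monotone, and $V$ is a monotone map from $W$ to sets of variables. Variables, $\bot$, $\wedge$ and $\vee$ are evaluated locally, and:

1. $w\models\varphi\to\psi$ iff every $w'\succcurlyeq w$ that satisfies $\varphi$ satisfies $\psi$;
2. $w\models\bigcirc\varphi$ iff $S(w)\models\varphi$;
3. $w\models\varphi\,\mathcal U\,\psi$ iff for some $k$, $S^k(w)\models\psi$ and $S^i(w)\models\varphi$ for all $i<k$;
4. $w\models\varphi\,\mathcal R\,\psi$ iff for all $k$, $S^k(w)\models\psi$ or $S^i(w)\models\varphi$ for some $i<k$.

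A model is *persistent* if every world above $S(w)$ is the image under $S$ of a world above $w$. The *here-and-there models* that we need are the persistent models on $\mathbb N\times\{0,1\}$ in which $S(t,i)=(t+1,i)$ and the only strict inequalities are $(t,0)\prec(t,1)$.

### 2.2 Tenses

Fix variables $p_1,\dots,p_d$ and let $\Sigma$ be the power set of $\{p_1,\dots,p_d\}$. For words $u,v$ of the same length, $u\subseteq v$ denotes letterwise inclusion. Positions start at $0$, and $u[i,j)$ is the factor $u_i\cdots u_{j-1}$. The *trace* of a world $w$ is the word $\mathrm{tr}(w)\in\Sigma^\omega$ whose $i$-th letter is $V(S^i(w))\cap\{p_1,\dots,p_d\}$. Note that $w\preccurlyeq w'$ implies $\mathrm{tr}(w)\subseteq\mathrm{tr}(w')$.

**Definition 1.** A *tense* is a set $K\subseteq\Sigma^\omega$ that is upward closed under $\subseteq$. It is *first-order* if it is defined by a sentence of classical first-order logic over $(\mathbb N,<)$ with monadic predicates for $p_1,\dots,p_d$. A formula $\varphi$ *defines* a set $K\subseteq\Sigma^\omega$ over a class of models if, at every world $w$ of every model in the class, $w\models\varphi$ iff $\mathrm{tr}(w)\in K$.

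A tense may be used as a connective: $w\models K(\varphi_1,\dots,\varphi_d)$ iff $K$ contains the word whose $i$-th letter is $\{p_j\mid S^i(w)\models\varphi_j\}$. Truth then remains upward closed. The connectives $\bigcirc,\mathcal U,\mathcal R$ arise in this way from first-order tenses.

### 2.3 Two temporal implications

Say that $\varphi\supset\psi$ *holds* at $w$ if $w\not\models\varphi$ or $w\models\psi$. This condition is not upward closed, so we do not admit it as a formula. It may, however, safely occur in the antecedent of an implication.

**Definition 2.** The language $\mathcal L^+$ extends $\mathcal L$ with two connectives.

1. $w\models\mathsf I_\Box(\varphi,\psi;\chi)$ iff $\chi$ is true at every $w'\succcurlyeq w$ such that $\varphi\supset\psi$ holds at $S^i(w')$ for all $i$.
2. $w\models\mathsf I_{\mathcal U}(\varphi,\psi,\xi,\zeta;\chi)$ iff $\chi$ is true at every $w'\succcurlyeq w$ such that, for some $k$, $\varphi\supset\psi$ holds at $S^i(w')$ for all $i<k$ and $\xi\supset\zeta$ fails at $S^k(w')$.

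Truth of $\mathcal L^+$-formulas is upward closed in every model.

It will be easier to work with failure than with truth. A *test* is a condition of the form `$w\not\models\varphi$', with $\varphi\in\mathcal L^+$. Tests are downward closed. They include $\mathsf{true}$ and $\mathsf{false}$, and are closed under $\wedge$, $\vee$ and $\bigcirc$. For $a\in\Sigma$, the failure of $\bigvee_{p_j\notin a}p_j$ is a test $[a]$, which says that the first letter of the trace is included in $a$. Negating Definition 2, we see that if $A,P,Q,B,Z$ are tests, then so are the following.

- $\mathsf E_\Box(A,P,Q)$ holds at $w$ iff there is $w'\succcurlyeq w$ such that $A$ holds at $w'$, and $Q$ holds at every $S^i(w')$ at which $P$ holds.
- $\mathsf E_{\mathcal U}(A,P,Q,B,Z)$ holds at $w$ iff there are $w'\succcurlyeq w$ and $k$ such that $A$ holds at $w'$; $Q$ holds at every $S^i(w')$ with $i<k$ at which $P$ holds; and at $S^k(w')$, $B$ fails and $Z$ holds.

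## 3 Some facts about ordered monoids

An *ordered monoid* is a monoid with a partial order for which multiplication is monotone. A finite monoid is *aperiodic* if there is $N$ with $s^N=s^{N+1}$ for all $s$. The following lemma is standard in substance.

**Lemma 1.** *For every first-order tense $K$ there are a finite aperiodic ordered monoid $M$ and a homomorphism $h\colon\Sigma^*\to M$ with the following properties.*

1. *If $u\subseteq v$ then $h(u)\le h(v)$.*
2. *Let $u=u^0u^1\cdots$ and $v=v^0v^1\cdots$ be products of finite words, non-empty except possibly for $u^0,v^0$. Suppose that $e$ is idempotent, $h(v^0)\le h(u^0)$, and $h(v^i)\le h(u^i)=e$ for all $i\ge1$. If $v\in K$ then $u\in K$.*

*Proof.* Put $u\sqsubseteq v$ if, for all $x\in\Sigma^*$ and $y,z\in\Sigma^+$,
$$xuyz^\omega\in K\Rightarrow xvyz^\omega\in K\qquad\text{and}\qquad x(uy)^\omega\in K\Rightarrow x(vy)^\omega\in K.$$
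This preorder is compatible with concatenation. Let $M$ be the ordered quotient and $h$ the quotient map. Item 1 holds because $K$ is upward closed.

Let $\equiv$ be agreement on all sentences of quantifier rank at most that of a definition of $K$. By the usual Ehrenfeucht–Fraïssé arguments, $\equiv$ has finite index, respects finite and infinite products, and identifies the $N$-th and $(N+1)$-th powers of every word, for some fixed $N$. Hence $M$ is finite and aperiodic.

For item 2, use Ramsey's theorem to group the factors of $u$ into blocks that are all $\equiv$-equivalent, apart from the first, which includes $u^0u^1$. This gives words $x,y$ with $u\equiv xy^\omega$, $h(x)=h(u^0)e$ and $h(y)=e$. In the same way $v\equiv x'y'^\omega$ with $x'\sqsubseteq x$ and $y'\sqsubseteq y$. If $v\in K$, then $K$ contains in turn $x'y'^\omega$, $xy'^\omega$, $x(yy')^\omega=xy(y'y)^\omega$, $xy^\omega$ and $u$. ∎

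Until the end of Section 5, $M$ is a finite aperiodic ordered monoid and $h$ satisfies item 1. When a word $u$ is understood, we write $h(i,j)$ for $h(u[i,j))$.

A *pattern* is a finite, possibly empty, sequence $\mu=(s_1,\dots,s_k)$ of elements of $M$. Its *product* is $s_1\cdots s_k$, and its language is $[\mu]=h^{-1}(s_1)\cdots h^{-1}(s_k)$. Patterns of equal length are compared coordinatewise.

**Definition 3.** Let $\mathcal P$ be a non-empty set of patterns, closed under taking factors. A *marker* for $\mathcal P$ is a pattern $\mu$ that is minimal among the members of $\mathcal P$ of its length, and whose product $c$ satisfies $c\le ctc$ for all $t\in M$ with $(\mu,t,\mu)\in\mathcal P$.

**Lemma 2.** *Every such $\mathcal P$ has a marker of length less than $2^{|M|}$.*

*Proof.* The empty pattern is minimal. Suppose that $\mu$ is minimal with product $c$, that $(\mu,t,\mu)\in\mathcal P$, and that $c\not\le ctc$. Choose a minimal member of $\mathcal P$ below $(\mu,t,\mu)$. Since $\mu$ is minimal, it has the form $(\mu,t',\mu)$ with $t'\le t$. Its product $ct'c$ differs from $c$, as otherwise $c\le ctc$.

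We claim that $Mct'cM\subsetneq McM$. If not, then $c=xct'cy$ for some $x,y$. Iterating gives $c=x^Nc(t'cy)^N$, whence $xc=c$ by aperiodicity. Symmetrically $cy=c$. Thus $c=ct'c$, a contradiction.

So the replacement of $\mu$ by $(\mu,t',\mu)$ can be made fewer than $|M|$ times. After $j$ replacements the length is $2^j-1$. ∎

## 4 Programs and certificates

Our aim is to express by a test that some prefix of the trace has value at most $s$ and is followed by a given test $X$. We build such tests together with automata that describe what their truth guarantees.

**Definition 4.** A *program* $\pi$ consists of a finite automaton over $\Sigma$, with $\varepsilon$-edges, one initial node and one final node; an element $h(\pi)\in M$; and, for each node $n$, an operation $X\mapsto\langle n\rangle X$ on tests. We require the following.

**Edges.** If there is an $a$-edge from $n$ to $n'$ and $b\subseteq a$, then there is a $b$-edge from $n$ to $n'$.

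**Value.** Every accepted word $v$ has $h(v)\le h(\pi)$.

**Path.** If $\langle n\rangle X$ holds at a world $w$ of any model, then some path from $n$ to the final node reads a prefix $\mathrm{tr}(w)[0,k)$ such that $X$ holds at $S^k(w)$. Moreover, $\langle n'\rangle X$ holds at $S^i(w)$ whenever this path visits $n'$ after reading $i$ letters.

We write $\langle\pi\rangle$ for the operation attached to the initial node.

**Definition 5.** A program $\pi$ *certifies* a finite word $u$ if $h(u)=h(\pi)$ and the following hold.

**Detection.** In any model, if $\mathrm{tr}(w)$ begins with $u$ and $X$ holds at $S^{|u|}(w)$, then $\langle\pi\rangle X$ holds at $w$.

**Synchronisation.** If some path from the initial node, accepting or not, reads a word $vu$, then $h(vu)\le h(u)$.

A set of words is *tame* if there is a finite set of programs such that each of its words is certified by one of them.

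Synchronisation controls runs that start in the wrong place. A run that lasts through an occurrence of $u$ has, by the end of it, accumulated no greater value than a run that started together with $u$.

**Lemma 3.** *Finite sets are tame, and tame sets are closed under subsets, finite unions and concatenation.*

*Proof.* The empty word is certified by the program with one node, no edges, value $1$ and $\langle n\rangle X=X$. A letter $a$ is certified by the *letter program* with value $h(a)$, initial node $n$, final node $n'$, a $b$-edge from $n$ to $n'$ for each $b\subseteq a$, and tests $\langle n\rangle X=[a]\wedge\bigcirc X$ and $\langle n'\rangle X=X$.

The *product* $\pi\pi'$ joins the final node of $\pi$ to the initial node of a disjoint copy of $\pi'$ by an $\varepsilon$-edge. Its value is $h(\pi)h(\pi')$. Nodes of $\pi'$ keep their operations, and a node $n$ of $\pi$ receives $X\mapsto\langle n\rangle\langle\pi'\rangle X$. This is a program, since the paths given by Path can be concatenated.

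Suppose that $\pi$ certifies $u$ and $\pi'$ certifies $u'$. We claim that $\pi\pi'$ certifies $uu'$. Detection is immediate. For Synchronisation, consider a path from the initial node reading $vuu'$. If it reads $vu$ inside $\pi$, then $h(vu)\le h(u)$. Otherwise $vu=v'v''$, where $\pi$ accepts $v'$ and a path from the initial node of $\pi'$ reads $v''u'$. Then $h(v')\le h(u)$ and $h(v''u')\le h(u')$. In both cases $h(vuu')\le h(uu')$. The remaining assertions are clear. ∎

## 5 Certificates for all finite words

This section is devoted to the main step of the proof.

**Proposition 1.** *The set $\Sigma^*$ is tame.*

We assume otherwise and derive a contradiction in Section 5.4.

### 5.1 Frequent sets

Consider families of factor-closed, non-tame languages that contain $\Sigma^*$ and are closed under finite intersections. By our assumption $\{\Sigma^*\}$ is one, so Zorn's lemma yields a maximal such family $\mathfrak F$.

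A word *avoids* $F\subseteq\Sigma^*$ if it has no factor in $F$. Call $F$ *frequent* if, for some $L\in\mathfrak F$, the words of $L$ that avoid $F$ form a tame set. A word is *$F$-short* if it has length at most two, or avoids $F$ once its first and last letters are deleted. Factors of $F$-short words are $F$-short. A word is also $F$-short if all its proper prefixes avoid $F$, or if all its proper suffixes do.

**Lemma 4.**

1. *$F$ is not frequent iff all words of some $L\in\mathfrak F$ avoid $F$.*
2. *If $F$ is frequent, $L\in\mathfrak F$, and every word of $F\cap L$ has a factor in $F_1\cup\dots\cup F_m$, then some $F_i$ is frequent.*
3. *If $F$ is frequent, then the $F$-short words of some $L\in\mathfrak F$ form a tame set.*
4. *$\Sigma$ is frequent. If $F$ and $F'$ are frequent, then so is $F\Sigma^*F'$.*

*Proof.* (1) Let $L_0$ be the factor-closed set of words avoiding $F$. If $F$ is not frequent, then no $L\cap L_0$ with $L\in\mathfrak F$ is tame, so $L_0\in\mathfrak F$ by maximality. Conversely, if $L_0$ includes a member of $\mathfrak F$, then so does every $L\cap L_0$, which is therefore not tame.

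(2) Otherwise, by (1), some $L'\subseteq L$ in $\mathfrak F$ avoids every $F_i$. Being factor-closed, $L'$ then avoids $F$, contrary to (1).

(3) This follows from Lemma 3.

(4) Only the empty word avoids $\Sigma$. A word avoiding $F\Sigma^*F'$ either avoids $F$, or consists of its shortest prefix with a factor in $F$ followed by a word avoiding $F'$. That prefix is $F$-short, so (3) and Lemma 3 apply. ∎

From now on we work inside one language $L\in\mathfrak F$, which we shrink finitely many times within $\mathfrak F$. Each time, we either make it avoid a set that is not frequent, or make its $F$-short words tame for a frequent set $F$. Both properties survive further shrinking. We will end by showing that $L$ is tame.

### 5.2 The marker

Let $\mathcal P$ be the set of patterns whose language is frequent. By Lemma 4 it contains the empty pattern and is closed under factors. Fix a marker $\mu$ for $\mathcal P$, with product $c$.

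Since $[\mu]\Sigma^*[\mu]$ is frequent, the set $T=\{t\mid(\mu,t,\mu)\in\mathcal P\}$ is non-empty. Choose $t_0\in T$ so that $r=ct_0c$ is maximal in $\{ctc\mid t\in T\}$, and put
$$Y=[(\mu,t_0,\mu)],\qquad H=\{q\in M\mid qc\le r\}.$$
The set $H$ is downward closed. Shrink $L$ so that it avoids $[\nu]$ for every pattern $\nu\notin\mathcal P$ of length at most $2|\mu|+1$, and so that its $[\mu]$-short words are tame.

Every word of $[\mu]\cap L$ has a $[\mu]$-short factor in $[\mu]$. That factor is a concatenation of $[\mu]$-short words whose values are the entries of $\mu$. It is therefore certified by one of finitely many products $\sigma=\sigma_1\cdots\sigma_k$ with $(h(\sigma_1),\dots,h(\sigma_k))=\mu$. By Lemma 4(2), we may fix one such $\sigma$ for which
$$F=\{v\in[\mu]\mid\sigma\text{ certifies }v\}$$
is frequent. A word accepted by $\sigma$ lies in $[\nu]$ for some $\nu\le\mu$. So, by minimality of $\mu$,
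$$\text{every word of }L\text{ accepted by }\sigma\text{ belongs to }[\mu].\tag{1}$$
Define the test $P=\langle\sigma\rangle\mathsf{true}$.

A *prepared word* is a word $u\in L$ with a distinguished prefix $y\in Y$. In Lemmas 5–7, $u$ is prepared and positions range from $|y|$ to $|u|$. When tests are mentioned, $w$ is any world of any model whose trace begins with $u$, and a test *holds at $x$* if it holds at $S^x(w)$.

Say that $q\in M$ is *absorbed on $[x,j)$* if
$$q\,h(x,j)\le h(0,j).$$
This remains true when $j$ increases. For $x\le x'\le j$, it is equivalent to the absorption of $q\,h(x,x')$ on $[x',j)$.

**Lemma 5.**

1. *If $u[x,j)\in[\mu]$, then $h(0,j)=r$. Hence $h(0,x)\in H$, and every $q\in H$ is absorbed on $[x,j)$.*
2. *If $P$ holds at $x$ and $u[i,j)\in F$ for some $i\ge x$, then every $q\in H$ is absorbed on $[x,j)$.*

*Proof.* (1) Let $t=h(|y|,x)$. The word $u$ has factors in both $[(\mu,t,\mu)]$ and $[(\mu,t_0ct,\mu)]$, so $t$ and $t_0ct$ belong to $T$. As $\mu$ is a marker,
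$$h(0,j)=ct_0\,ctc\ge ct_0c=r,$$
and equality follows from the maximality of $r$. The rest follows from $h(x,j)=c$.

(2) By Path, $\sigma$ accepts some $\mathrm{tr}(w)[x,x')$. If $x'\le j$, this word belongs to $[\mu]$ by (1), and item 1 applies. Otherwise a path from the initial node of $\sigma$ reads $u[x,j)$, which has a suffix certified by $\sigma$. Synchronisation gives $h(x,j)\le c$, so $q\,h(x,j)\le r=h(0,j)$. ∎

### 5.3 Jumps and loops

A *jump* is a product of programs $J=\delta\sigma\gamma$ such that $\delta$ does not accept the empty word, $H\,h(\delta)\subseteq H$, and $r\,h(\gamma)\in H$. These conditions imply $H\,h(J)\subseteq H$. Let $C_J$ be the set of words certified by $J$.

Shrink $L$ so that its $F$-short words are tame. Suppose that $u$ is prepared and $u[x+1,|u|)$ has a factor in $F\Sigma^*F$. Take $j$ least such that $u[x+1,j)$ has a suffix $u[i,j)\in F$. Then take $j'$ least such that $u[j,j')$ has a suffix $u[i',j')\in F$. The words $u[x+1,i)$ and $u[j,i')$ are $F$-short. Consequently,
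$$u[x,i')=u[x,i)\;u[i,j)\;u[j,i')\tag{2}$$
is certified, factor by factor, by a product $\delta\sigma\gamma$ in which $\delta$ begins with a letter program. This product can be taken from a fixed finite set, independent of $u$ and $x$.

Let $\mathcal J$ consist of the jumps $J$ in this finite set for which $C_JF$ is frequent. Shrink $L$ so that it avoids $C_JF$ for the other jumps in the set. Define
$$Q=\bigvee_{J\in\mathcal J}\langle J\rangle P.$$

**Lemma 6.** *If $P$ holds at $x$ and $u[x+1,|u|)$ has a factor in $F\Sigma^*F$, then $Q$ holds at $x$.*

*Proof.* Let $J=\delta\sigma\gamma$ certify (2). For $q\in H$, Lemma 5 gives $q\,h(\delta)c=q\,h(x,j)\le r$. It also gives $r\,h(\gamma)c=h(0,j')=r$. So $J$ is a jump, and $J\in\mathcal J$ because $u[x,j')\in C_JF$. By Detection, $P$ holds at $i'$, and hence $\langle J\rangle P$ holds at $x$. ∎

The *loop* $\Lambda$ is the automaton formed by disjoint copies of the jumps in $\mathcal J$ and a new node $*$. It has $\varepsilon$-edges from $*$ to the initial node of each jump, and from the final node of each jump to $*$. Put $A_*=P$, and for a node $n$ of a jump put $A_n=\langle n\rangle P$, computed in that jump. For every node $n$ of $\Lambda$, let
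$$H_n=\{q\,h(v)\mid q\in H\text{ and some path from }*\text{ to }n\text{ reads }v\}.$$
Since $H$ is downward closed and $H\,h(J)\subseteq H$, we have $H_*=H$. It follows that, for $n$ in $J$, every element of $H_n$ has the form $q_0h(v)$, where $q_0\in H$ and $v$ is read inside $J$ from its initial node to $n$.

Let $G$ be the set of non-empty words that have a factor in $F$ and a factor in $C_JF$ for each $J\in\mathcal J$. We have $\Sigma^*G\Sigma^*=G$. By Lemma 4, both $G$ and $G^2=GG$ are frequent.

**Lemma 7.** *Let $u[z,z')\in G^2$ and let $n$ be a node of $\Lambda$. Suppose that either*

*(a) some path of $\Lambda$ from $n$ reads $u[z,z')$, or*

*(b) $A_n$ holds at $z$.*

*Then every $q\in H_n$ is absorbed on $[z,z')$.*

*Proof.* We begin with an observation.

(†) *If $u[x,x')\in G$ is read inside one jump $J$, starting at a node $n'$, then every $q\in H_{n'}$ is absorbed on $[x,x')$.*

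Indeed, write $q=q_0h(v)$ as above. The word $u[x,x')$ has consecutive factors $u[i,j)\in C_J$ and $u[j,j')\in F$. Synchronisation for $J$ gives $q\,h(x,j)\le q_0h(J)$, so $q\,h(x,j)\in H$. This element is absorbed on $[j,j')$ by Lemma 5(1), which proves (†).

Now choose $z_1$ with $u[z,z_1),u[z_1,z')\in G$. In case (a), consider the given path. In case (b), consider the path supplied by Path in the jump containing $n$, followed by the edge to $*$; if $n=*$, take the empty path. If the path reads $u[z,z_1)$ without visiting $*$, then (†) applies. Otherwise it first visits $*$ at a position $x\le z_1$. Then $q'=q\,h(z,x)\in H$, and it suffices to absorb $q'$ on $[x,z')$.

In case (b), $P$ holds at $x$. Since $u[z_1,z')$ has a factor in $F$, Lemma 5(2) applies.

In case (a), the path continues from $*$ into some jump $J=\delta\sigma\gamma$. If it reads all of $u[x,z')\in G$ inside $J$, then (†) applies. Otherwise it traverses $J$ completely, so $\delta$ accepts some $u[x,x_1)$ and $\sigma$ accepts some $u[x_1,x_2)$ with $x_2\le z'$. Then $q'h(x,x_1)\in H$, and $u[x_1,x_2)\in[\mu]$ by (1). We conclude by Lemma 5(1). ∎

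### 5.4 Leaving the loop

Let $\alpha,\beta$ be programs with $h(\alpha)\in H$, and let $s\in M$. Call a node $n$ of $\Lambda$ *safe* if $q\,h(\beta)\le s$ for all $q\in H_n$. Let $B$ be the disjunction of the tests $A_n$ over the nodes that are not safe.

We define $\pi=\pi(\alpha,\beta,s)$, with value $s$. Its automaton consists of disjoint copies of $\alpha$, $\Lambda$ and $\beta$. There are $\varepsilon$-edges from the final node of $\alpha$ to $*$, and from every safe node to the initial node of $\beta$. The initial node is that of $\alpha$ and the final node is that of $\beta$. Nodes of $\beta$ keep their operations. The others receive
$$\langle n\rangle_\pi X=\mathsf E_{\mathcal U}\big(A_n,P,Q,B,\langle\beta\rangle X\big)\quad(n\text{ in }\Lambda),\qquad
\langle n\rangle_\pi X=\langle n\rangle_\alpha\langle*\rangle_\pi X\quad(n\text{ in }\alpha).$$

**Lemma 8.** *$\pi(\alpha,\beta,s)$ is a program.*

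*Proof.* Edges is inherited. A word accepted by $\alpha$ has its value in $H$. So a word read from the initial node of $\pi$ to a node $n$ of $\Lambda$ has its value in $H_n$, and Value follows from the definition of safety.

It suffices to check Path for $n$ in $\Lambda$, since the case of $\alpha$ then follows by concatenation. Let $w'\succcurlyeq w$ and $k$ witness $\langle n\rangle_\pi X$ at $w$. We build a path of $\Lambda$ from $n$ along $\mathrm{tr}(w')$, such that $A_{n'}$ holds at $S^i(w')$ whenever the path visits $n'$ after $i$ letters.

Inside a jump, follow the path given by Path for the test $P$, and then move to $*$, where $A_*=P$ holds. If we are at $*$ after $i<k$ letters, then $P$ holds at $S^i(w')$, and hence so does $Q$. We may thus enter a jump $J$ for which $\langle J\rangle P$ holds there. Each complete traversal of a jump reads a letter, so eventually $k$ letters have been read. Stop at the first such moment. As $B$ fails at $S^k(w')$, the current node is safe.

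By Edges, a path through the same nodes reads $\mathrm{tr}(w)[0,k)$. If it visits $n'$ after $i$ letters, then $\langle n'\rangle_\pi X$ holds at $S^i(w)$, with witnesses $S^i(w')\succcurlyeq S^i(w)$ and $k-i$. Finally, $\langle\beta\rangle X$ holds at $S^k(w')$, and so at $S^k(w)$, because tests are downward closed. We complete the path using Path for $\beta$. ∎

**Lemma 9.** *Let $u=amb$ be a prepared word whose distinguished prefix is a prefix of $a$. Suppose that $\alpha$ certifies $a$, that $\beta$ certifies $b$, that $m,b\in G^2$, and that $m$ begins with a word of $F$. Then $h(\alpha)\in H$, and $\pi(\alpha,\beta,h(u))$ certifies $u$.*

*Proof.* Lemma 5(1) gives $h(\alpha)\in H$.

For Detection, suppose that $\mathrm{tr}(w)$ begins with $u$ and $X$ holds at $|u|$. Let $z=|am|$. Then $P$ holds at $|a|$ and $\langle\beta\rangle X$ holds at $z$. Since $b$ has a factor in $F\Sigma^*F$, Lemma 6 shows that $P$ implies $Q$ at every position in $[|a|,z)$. If $A_n$ holds at $z$, then $n$ is safe by Lemma 7(b), applied to $b$. So $B$ fails at $z$. Thus $\langle*\rangle_\pi X$ holds at $|a|$, with the world $S^{|a|}(w)$ itself as witness. Detection for $\alpha$ now gives $\langle\pi\rangle X$ at $w$.

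For Synchronisation, consider a path from the initial node that reads $vamb$. There are three cases.

- The path reads $va$ inside $\alpha$. Then $h(va)\le h(a)$ by Synchronisation for $\alpha$.
- The path enters $\beta$ after reading $v'$, where $vam=v'v''$. Then $h(v')\in H_n$ for a safe node $n$, and $h(v''b)\le h(\beta)$ by Synchronisation for $\beta$.
- Otherwise, it reads $m$ inside $\Lambda$, starting at a node $n$ with $h(va)\in H_n$. Then $h(vam)\le h(am)$ by Lemma 7(a).

In each case $h(vu)\le h(u)$. ∎

*Proof of Proposition 1.* The sets $Y$, $G^2$ and $FG^4$ are frequent. Shrink $L$ so that, for each of them, the corresponding short words are tame.

A word of $L$ that avoids $Y$ is $Y$-short. Any other has the form $vyv'$, where $vy$ is its shortest prefix ending in a word $y\in Y$. Both $v$ and $y$ are $Y$-short. The words for which $v'$ avoids $FG^4$ therefore form a tame set.

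Suppose that $v'$ has a factor in $FG^4$. Let $gf$ be the shortest prefix of $v'$ ending in a word $f\in F$, and let $b$ be the shortest suffix of $v'$ in $G^2$. Then $v'=gmb$, where $m$ begins with $f$ and belongs to $G^2$. The word $g$ is $F$-short and $b$ is $G^2$-short. Hence $a=yg$ and $b$ are certified by programs $\alpha,\beta$ from fixed finite sets. By Lemma 9, the prepared word $yv'$ is certified by one of finitely many programs $\pi(\alpha,\beta,s)$.

By Lemma 3, $L$ is tame. This contradicts $L\in\mathfrak F$. ∎

**Corollary 1.** *For every $s\in M$ and every test $X$, there is a test $\langle s\rangle X$ that holds at a world $w$ of any model iff, for some $k\ge0$, $h(\mathrm{tr}(w)[0,k))\le s$ and $X$ holds at $S^k(w)$. There is also a test $\langle s\rangle^+X$ expressing the same condition with $k\ge1$.*

*Proof.* Take finitely many programs that together certify all words. Let $\langle s\rangle X$ be the disjunction of $\langle\pi\rangle X$ over those with $h(\pi)\le s$. One direction follows from Path and Value, and the other from Detection. Let $\langle s\rangle^+X$ be the disjunction of $[a]\wedge\bigcirc\langle t\rangle X$ over all $a\in\Sigma$ and $t\in M$ with $h(a)t\le s$. ∎

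## 6 Definability and undefinability of tenses

We can now characterise the properties of traces that $\mathcal L^+$ defines.

**Theorem 1.** *For $K\subseteq\Sigma^\omega$, the following are equivalent:*

1. *$K$ is a first-order tense;*
2. *some $\mathcal L^+$-formula defines $K$ over the class of all expanding models;*
3. *some $\mathcal L^+$-formula defines $K$ over the class of persistent models.*

*Proof.* Clearly (2) implies (3). Assume (3). Any words $u\subseteq v$ are the traces of $(0,0)$ and $(0,1)$ in a here-and-there model, so $K$ is upward closed. On the model $\mathbb N$ with the discrete order and the successor function, every clause of the semantics is first-order. So $K$ is first-order, and (1) holds.

Assume (1), and take $M,h$ from Lemma 1. Given $u\notin K$, we construct a test $D_u$ that holds at every world with trace $u$, and at no world with trace in $K$.

Let $\mathcal P$ consist of the patterns $\nu$ such that every infinite suffix of $u$ has a factor in $[\nu]$. By Lemma 2 it has a marker $\mu=(s_1,\dots,s_k)$ with $k<2^{|M|}$. Let $c$ be its product. Choose positions $x_1<x_2<\cdots$ such that:

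- every pattern of length at most $2k+1$ that occurs in $u$ from $x_1$ onwards belongs to $\mathcal P$;
- each $u[x_i,x_{i+1})$ begins with a word of $[\mu]$;
- $h(x_i,x_j)$ has the same value $e$ for all $i<j$.

The last condition is obtained by Ramsey's theorem, and it makes $e$ idempotent. Put $s=h(0,x_2)$ and
$$P=\langle s_1\rangle\cdots\langle s_k\rangle\mathsf{true},\qquad D_u=\langle s\rangle\,\mathsf E_\Box\big(P,P,\langle e\rangle^+P\big).$$

Suppose that $\mathrm{tr}(w)=u$. Then $P$ holds at every $x_j$. Let $x\ge x_2$ be any position at which $P$ holds. A word of $[\nu]$ starts at $x$ for some $\nu\le\mu$, and $\nu=\mu$ by minimality. Choose $x_j$ beyond the end of this word. We can write $h(x_1,x)=ct$ and $h(x,x_j)=ct'$, where $(\mu,t,\mu)\in\mathcal P$. Since $\mu$ is a marker,
$$h(x,x_j)=ct'\le ctct'=h(x_1,x_j)=e.$$
So $\langle e\rangle^+P$ holds at $x$. It follows that $D_u$ holds at $w$.

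Now suppose that $D_u$ holds at an arbitrary world $w$. There are a prefix $v^0$ of $\mathrm{tr}(w)$ with $h(v^0)\le s$, and a world $w'\succcurlyeq S^{|v^0|}(w)$, such that $P$ holds at $w'$ and $P$ implies $\langle e\rangle^+P$ along the orbit of $w'$. By iteration, $\mathrm{tr}(w')=v^1v^2\cdots$, where each $v^i$ is non-empty and $h(v^i)\le e$. As $u\notin K$, Lemma 1(2) gives $v^0\,\mathrm{tr}(w')\notin K$. Since $\mathrm{tr}(w)\subseteq v^0\,\mathrm{tr}(w')$, we get $\mathrm{tr}(w)\notin K$.

The test $D_u$ depends only on $(s,e,\mu)$, and there are finitely many such triples. Hence the disjunction of all the $D_u$ is a test, and it holds at $w$ exactly when $\mathrm{tr}(w)\notin K$. The formula whose failure it expresses defines $K$. ∎

**Corollary 2.** *Over expanding models, adding all first-order tenses to $\mathcal L^+$ does not increase its expressive power.*

*Proof.* Formulas denote upward closed sets, so they may be substituted for the variables in the definitions given by Theorem 1. ∎

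The connectives $\mathsf I_\Box$ and $\mathsf I_{\mathcal U}$ are not tenses. We now show that they cannot be traded for finitely many first-order, or even $\omega$-regular, tenses.

For a tense $C$ and an infinite word $v$, let $\rho_C(v)$ be the set of finite words $x$ with $xv\in C$. The *memory* of $C$ is the number of distinct sets $\rho_C(v)$. Both $\mathcal U$ and $\mathcal R$ have memory $2$. A tense recognised by a deterministic Muller automaton with $m$ states has memory at most $2^m$.

Our examples are variants of Kuperberg's language [9]. For an odd prime $\ell$, index $\ell$ variables by $\mathbb Z_\ell$ and regard letters as subsets of $\mathbb Z_\ell$. Call the letter $\mathbb Z_\ell$ *full*, and put
$$K_\ell=\{u\mid\text{for all }t,\ (t\bmod\ell)\in u_t\text{ or some }u_{t'}\text{ with }t'<t\text{ is full}\}.$$
Thus the variables must hold in rotation, unless and until they all hold at once.

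**Theorem 2.** *For every odd prime $\ell$, $K_\ell$ is a first-order tense. Over persistent models, it is not definable in the extension of $\mathcal L$ by all tenses of memory less than $\ell$.*

*Proof.* Clearly $K_\ell$ is upward closed. Consider the deterministic automaton with states $\mathbb Z_\ell$ and two sinks. State $i$ goes to the good sink on the full letter, to $i+1$ on any other letter containing $i$, and to the bad sink otherwise. A word is in $K_\ell$ iff its run from $0$ never reaches the bad sink.

Suppose that a positive power of a word $x$ fixes a state of $\mathbb Z_\ell$ that $x$ does not fix. Since $\ell$ is prime, $x$ can then be read from every state of $\mathbb Z_\ell$ without entering a sink. So its first letter is full, which is absurd. Thus the automaton is counter-free. By the McNaughton–Papert theorem [12], the finite words leading to the bad sink form a first-order language. Hence $K_\ell$ is first-order.

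*The model.* For distinct $j,g\in\mathbb Z_\ell$ and $0\le a\le b$, let $w(j,g,a,b)$ be the infinite word whose $t$-th letter is
$$\mathbb Z_\ell\ \text{ if }t<a,\qquad\mathbb Z_\ell\setminus\{g+t\}\ \text{ if }a\le t<b,\qquad\{j+t\}\ \text{ if }t\ge b.$$
These words are the worlds. The order is $\subseteq$, $S$ deletes the first letter, and $V$ returns the first letter. Prefixing a full letter to a world gives a world, so the model is persistent. Note that $w(j,g,a,b)$ increases with $a$ and with $b$.

Write $w\sim_Nw'$ if $w,w'$ have the same first $N$ letters, none of which is a singleton. Call a formula *shallow* if, for some $N$, it has the same truth value at any two $\sim_N$-related worlds. For all $N$ we have $w(0,2,0,N)\sim_Nw(1,2,0,N)$, and only the first of these words is in $K_\ell$. So it suffices to show, by induction, that every formula is shallow.

*Basic connectives.* The cases of variables, $\bot$, $\wedge$ and $\vee$ are immediate. For $\bigcirc$, note that $w\sim_{N+1}w'$ implies $S(w)\sim_NS(w')$. For $\to$, we check the back-and-forth condition of [2]. Let $w\sim_Nw'$ and $w_1\succcurlyeq w$. Within the first $N$ positions, $w_1$ arises from $w$ by making an initial segment full. Doing the same to $w'$ gives $w_1'\succcurlyeq w'$ with $w_1\sim_Nw_1'$.

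*Tenses.* Let $\varphi=C(\theta_1,\dots,\theta_m)$, where $C$ has memory less than $\ell$ and the $\theta_i$ are shallow with a common bound $N$. This case covers $\mathcal U$ and $\mathcal R$. Let $\tau(w)$ be the word recording the truth values of the $\theta_i$ along the orbit of $w$. We claim that, for fixed $g$ and $a$, the condition
$$w(j,g,a,b)\models\varphi\text{ for some }b\text{, equivalently for all large }b,\tag{3}$$
does not depend on $j\ne g$.

Let $z_i$ be the world $\{i\}\{i+1\}\{i+2\}\cdots$. By the bound on memory, there are $i\ne i'$ with $\rho_C(\tau(z_i))=\rho_C(\tau(z_{i'}))$. Put $\Delta=i'-i$. Suppose that $w=w(j,g,a,b)$ satisfies $\varphi$ and that $j+\Delta\ne g$. Choose $t\ge b$ with $j+t=i$ in $\mathbb Z_\ell$. Then $\tau(w)=x\,\tau(z_i)$ with $|x|=t$, and so $x\,\tau(z_{i'})\in C$.

Let $w'=w(j+\Delta,g,a,t+N)$. For $k<t$ we have
$$S^k(w)\preccurlyeq S^k\big(w(j,g,a,t+N)\big)\sim_NS^k(w'),$$
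and moreover $z_{i'}\preccurlyeq S^t(w')$. Hence $x\,\tau(z_{i'})\subseteq\tau(w')$, and $w'\models\varphi$. Exchanging $i$ and $i'$ gives the same conclusion for $-\Delta$. Since $g+\Delta,g+2\Delta,\dots,g+(\ell-1)\Delta$ lists all $j\ne g$, the claim follows.

If $\varphi$ is false everywhere, it is shallow. Otherwise it holds at some world with parameters $j_0,b_0$, and hence at $w(j_0,g,b_0,b_0)$ for every $g\ne j_0$. Given $j$, choose $g\notin\{j,j_0\}$. By the claim, $\varphi$ holds at some $w(j,g,b_0,b)$, and hence at $w(j,g,b,b)$. So there is $N_0$ such that $\varphi$ holds at every world beginning with $N_0$ full letters.

Choose $N_1\ge N_0$ such that, for all $j,g$ and all $a<N_0$, the truth value of $\varphi$ at $w(j,g,a,b)$ is constant for $b\ge N_1$. Two $\sim_{N_1}$-related worlds either both begin with $N_0$ full letters, or share the parameters $a<N_0$ and $g$. In either case they agree on $\varphi$, using the claim in the second. ∎

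**Corollary 3.** *Over persistent models, $\mathcal L$ does not define the ternary tense $K_3$, and no extension of $\mathcal L$ by finitely many $\omega$-regular tenses defines all first-order tenses.*

*Proof.* Apply Theorem 2, first with $\ell=3$, and then with $\ell$ greater than the memory of each added tense. ∎

## 7 Conclusions

We have settled the expressive completeness question of [2] for first-order truth tables, over both expanding and persistent models. `Until' and `release' do not suffice, and the gap cannot be closed by finitely many first-order tenses. It is closed by two implications, which confine classical reasoning to antecedents of a fixed shape.

Several problems remain. The logic of $\mathcal L$ over expanding models is decidable [3], but our arguments do not address validity for the larger language.

**Question 1.** Is validity for $\mathcal L^+$ over expanding models decidable?

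We used $\mathsf I_{\mathcal U}$ for finite prefixes and $\mathsf I_\Box$ for infinite tails. Corollary 3 shows only that they cannot both be omitted.

**Question 2.** Does Theorem 1 still hold if just one of them is added to $\mathcal L$?

Finally, Proposition 1 was proved by contradiction, and gives no estimate on the size of the resulting formulas.

**Question 3.** How long must an $\mathcal L^+$-definition of a tense be, in terms of the length of a classical $\mathsf{LTL}$ definition?

## References

[1] A. Arnold. A syntactic congruence for rational $\omega$-languages. *Theoretical Computer Science* 39, 1985.

[2] P. Balbiani, J. Boudou, M. Diéguez and D. Fernández-Duque. Bisimulations for intuitionistic temporal logics. arXiv:1803.05078, 2018.

[3] P. Balbiani, J. Boudou, M. Diéguez and D. Fernández-Duque. Intuitionistic linear temporal logics. *ACM Transactions on Computational Logic* 21(2), 2020. arXiv:1912.12893.

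[4] J. Boudou, M. Diéguez and D. Fernández-Duque. A decidable intuitionistic temporal logic. In *Computer Science Logic*, 2017. arXiv:1704.02847.

[5] B. ten Cate and P. Gastin. Kamp theorems for semiring-weighted LTL. arXiv:2612.07264, 2026.

[6] V. Diekert and P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*. Amsterdam University Press, 2008.

[7] D. Gabbay, A. Pnueli, S. Shelah and J. Stavi. On the temporal analysis of fairness. In *Principles of Programming Languages*, 1980.

[8] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, University of California, Los Angeles, 1968.

[9] D. Kuperberg. Positive first-order logic on words and graphs. *Logical Methods in Computer Science* 19(3), 2023. arXiv:2201.11619.

[10] D. Kuperberg and Q. Moreau. Positive and monotone fragments of FO and LTL. arXiv:2406.17693, 2024.

[11] D. P. McCullough. Logical connectives for intuitionistic propositional logic. *Journal of Symbolic Logic* 36(1), 1971.

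[12] R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.

[13] J.-É. Pin. A variety theorem without complementation. *Russian Mathematics (Iz. VUZ)* 39, 1995.

[14] M. P. Schützenberger. Sur certaines opérations de fermeture dans les langages rationnels. *Symposia Mathematica* XV, 1975.

[15] T. Wilke. Classifying discrete temporal properties. In *Symposium on Theoretical Aspects of Computer Science*, 1999.
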